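# A short proof of uniform asymptotic normality for shrinkage estimators of weighted proportions

Claude

*Autonomous unpublished manuscript*

## Summary

Goldenshluger & Faraggi (2000) proposed a shrinkage estimator of the fraction of total volume carried by particles of given sizes. Their main theorem states that it is asymptotically normal, uniformly over distributions for which diameters are bounded away from zero and the third moment of the weight is bounded. We prove the theorem in a few lines from a deterministic inequality: shrinkage with parameter $\kappa$ removes at most $\kappa$ times the share of the largest particle in the sample. Neither a von Mises expansion nor the Berry–Esseen theorem is needed. The same argument covers the plug-in choice of $\kappa$, for which the result was announced without proof. Uniformity refers to weak convergence; an example shows that it can fail in the Kolmogorov distance.

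*Some key words*: Particle size distribution; Ratio estimator; Shrinkage; Uniform weak convergence.

## 1. Introduction

Let $F$ be a distribution on $(0,\infty)$, and let $X_1,\ldots,X_n$ be a random sample from it, with empirical distribution $F_n$. Fix a Borel set $\Delta$ and a positive increasing function $w$. The quantity to be estimated is the weighted proportion

$$
T=T(F)=\frac{1}{\mu_F}\int_\Delta w\,dF,\qquad \mu_F=\int_0^\infty w\,dF. \tag{1}
$$

When the $X_j$ are diameters of spheres and $w(x)=x^3$, this is the share of the volume that belongs to spheres with diameter in $\Delta$.

Goldenshluger & Faraggi (2000) stabilised the standard estimator $T_n=T(F_n)$ by shrinking it towards zero. Their main result, Theorem 3, gives the normal limit of the shrinkage estimator uniformly over the class (2) below. It contains their Theorem 2, on $T_n$, as a special case. Their proof expands $T(F_n)$ to second order, applies the Berry–Esseen theorem to the linear term, bounds the second derivative along the segment from $F$ to $F_n$, and then studies the limit of the shrinkage factor. We know of no other proof. Two of these steps need repair, because neither the limiting variance nor the probability of $\Delta$ need be bounded away from zero on the class; see § 4.

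The closest general results concern the uniform delta method (van der Vaart, 1998, § 3.4; Kasy, 2015), uniform versions of the classical limit theorems (Bengs & Holzmann, 2019), and ratios of means under sequences of models (Derumigny, Girard & Guyonvarch, 2019). The last three papers impose nondegeneracy conditions on the limit. None of these works treats the shrinkage factor, which depends on $n$ and need not tend to one uniformly.

In this paper we bound the amount removed by shrinkage, and do not study the factor's limit at all. The factor is far from one only when few observations fall in $\Delta$, and then there is little to remove. This observation, made precise in Lemmas 1 and 2, is our contribution. The other ingredients are standard. The ratio identity (4) is familiar from survey sampling (Cochran, 1977, Ch. 6), and was recently used for weighted empirical distributions by Pournaderi (2026). Checking uniformity along sequences of distributions is the device used by van der Vaart (1998, § 3.4) and Kasy (2015), and the characteristic function calculation is Lyapunov's.

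Section 2 fixes notation, and § 3 states the results. An example in § 4 shows their limits, and § 5 is a discussion. All proofs are collected in the Appendix.

## 2. The standard estimator

For $c>0$ and $0<\gamma<\infty$, the class of interest is

$$
\mathscr F_w(c,\gamma)=\left\{F: F(c)=0,\ \int_0^\infty w^3\,dF\leqslant\gamma\right\}. \tag{2}
$$

Let $I_j$ be the indicator of $X_j\in\Delta$, and put

$$
W_j=w(X_j)/\mu_F,\qquad \xi_j=W_j(I_j-T).
$$

Then $E_F(W_j)=1$, $E_F(\xi_j)=0$ and $|\xi_j|\leqslant W_j$. The variance of $\xi_j$ is

$$
\sigma_F^2=\mu_F^{-2}\left\{(1-2T)\int_\Delta w^2\,dF+T^2\int_0^\infty w^2\,dF\right\}. \tag{3}
$$

Write $\bar W=n^{-1}\sum_j W_j$ and $S_n=n^{-1/2}\sum_j\xi_j$. The share of particle $j$ in the total weight of the sample is

$$
p_j=\frac{w(X_j)}{\sum_k w(X_k)}=\frac{W_j}{n\bar W}.
$$

Since $T_n=\sum_j p_jI_j$ and $\sum_j p_j=1$, we have the exact identity

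$$
n^{1/2}(T_n-T)=S_n/\bar W. \tag{4}
$$

## 3. The shrinkage estimator

### 3·1. *The amount of shrinkage*

Let $N=\sum_j I_j$ and $a=N/n$. For $\kappa\geqslant0$, the estimator of Goldenshluger & Faraggi (2000, eqn (10)) is

$$
\tilde T_n=T_n(1-Q_n),\qquad
Q_n=\frac{\kappa n^{-1}a(1-a)}{a^2+\kappa n^{-1}a(1-a)}=\frac{\kappa(1-a)}{N+\kappa(1-a)}. \tag{5}
$$

As in their paper, $\tilde T_n=T_n=0$ when $N=0$.

**Lemma 1.** *For every sample and every $\kappa\geqslant0$,*

$$
0\leqslant T_n-\tilde T_n\leqslant\kappa\max_j p_j. \tag{6}
$$

### 3·2. *Asymptotic results*

Put $Z_n=n^{1/2}(\tilde T_n-T)$, and let $Z$ be a standard normal variable, with distribution function $\Phi$. We regard $\mathscr N(0,0)$ as the unit mass at zero.

**Theorem 1.** *Fix $\kappa\geqslant0$. For every bounded continuous function $g$, as $n\to\infty$,*

$$
\sup_{F\in\mathscr F_w(c,\gamma)}\bigl|E_F\,g(Z_n)-E\,g(\sigma_FZ)\bigr|\to0. \tag{7}
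$$

*Likewise, in any metric for weak convergence, the distance between the law of $Z_n$ under $F$ and $\mathscr N(0,\sigma_F^2)$ tends to zero uniformly over $\mathscr F_w(c,\gamma)$.*

This is Theorem 3 of Goldenshluger & Faraggi (2000), and the case $\kappa=0$ is their Theorem 2. They do not spell out the mode of uniform convergence, and (7) is the usual definition of uniform weak convergence; see, for example, Bengs & Holzmann (2019, § 1.3). If $\sigma_F$ is not too small, the same argument gives convergence of the standardised estimator in the Kolmogorov distance,

$$
D_n(F)=\sup_x\bigl|P_F(Z_n\leqslant\sigma_Fx)-\Phi(x)\bigr|.
$$

**Proposition 1.** *Fix $\kappa\geqslant0$, and let $\delta_n>0$ satisfy $n^{1/6}\delta_n\to\infty$. Then $D_n(F)\to0$ uniformly over those $F\in\mathscr F_w(c,\gamma)$ for which $\sigma_F\geqslant\delta_n$.*

Section 4 shows that the restriction on $\sigma_F$ cannot be dropped.

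### 3·3. *Plug-in choice of $\kappa$*

For practical use, Goldenshluger & Faraggi (2000, § 3·6) recommend

$$
\kappa_+=\frac{a\hat\sigma^2}{(1-a)T_n^2},\qquad \hat\sigma^2=n\sum_j p_j^2(I_j-T_n)^2, \tag{8}
$$

where $\hat\sigma^2$ is (3) evaluated at $F_n$. If $N=0$ or $N=n$, then $\kappa_+$ is undefined, but every $\kappa$ gives $\tilde T_n=T_n$ and we use this value. They state without proof that their theorem extends to $\kappa_+$. In fact this choice removes at most the share of the largest particle.

**Lemma 2.** *If $\kappa=\kappa_+$, then $0\leqslant T_n-\tilde T_n\leqslant\max_jp_j$ for every sample.*

The proofs of Theorem 1 and Proposition 1 use no property of $\tilde T_n$ other than (6), so Lemma 2 gives the following.

**Corollary 1.** *The conclusions of Theorem 1 and Proposition 1 hold, over the same classes of distributions, when $\kappa=\kappa_+$.*

## 4. An example

Take $w(x)=x^3$ and $\Delta=[2,\infty)$. For $n\geqslant2^9$, let $G_n$ put mass $1-n^{-1}$ at $1$ and mass $n^{-1}$ at $n^{1/9}$. Then $\int w^3\,dG_n=2-n^{-1}$, so $G_n\in\mathscr F_w(\tfrac12,2)$. Under $F=G_n$,

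$$
\mu_F\to1,\qquad T=\mu_F^{-1}n^{-2/3},\qquad
\sigma_F^2=\mu_F^{-2}\{(1-T)^2n^{-1/3}+T^2(1-n^{-1})\}\sim n^{-1/3}.
$$

The count $N$ is binomial with parameters $n$ and $n^{-1}$, so the events $N=0$ and $N=1$ each have limiting probability $e^{-1}$.

On the event $N=0$ the variable $Z_n$ is constant, whatever the choice of $\kappa$. A distribution function with a jump of size $q$ is at distance at least $q/2$ from every continuous one. Hence

$$
\liminf_{n\to\infty}D_n(G_n)\geqslant(2e)^{-1}.
$$

Thus Theorem 1 would be false in the Kolmogorov distance, and the order $n^{-1/6}$ in Proposition 1 cannot in general be improved.

The example also locates the two gaps in the original proof. First, $S_n$ too is constant when $N=0$, so $S_n/\sigma_F$ does not converge to $\mathscr N(0,1)$ uniformly, contrary to a step in the proof of their Theorem 2. Secondly, for fixed $\kappa>0$, the value of $Q_n$ on the event $N=1$ tends to $\kappa/(1+\kappa)$. Uniform negligibility of $n^{1/2}Q_nT_n$ therefore cannot be deduced from the numerator and denominator of $Q_n$ alone, as is done for their Theorem 3. Our proof avoids both steps.

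## 5. Discussion

The proof of Theorem 1 is short because the moment condition that makes $S_n$ asymptotically normal also makes the largest weight negligible, and by (6) this disposes of the shrinkage. Uniform integrability of the squared weights is enough for both purposes.

**Proposition 2.** *For fixed $\kappa\geqslant0$ or for $\kappa=\kappa_+$, Theorem 1 remains true with $\mathscr F_w(c,\gamma)$ replaced by any class $\mathscr F$ whose members have $\mu_F<\infty$ and for which*

$$
L(b)=\sup_{F\in\mathscr F}E_F\{W_1^2I(W_1>b)\}\to0\qquad(b\to\infty).
$$

A class consisting of one distribution with $\int w^2\,dF<\infty$ qualifies, which gives the asymptotic normality in Theorem 1 of Goldenshluger & Faraggi (2000). Their lower bound on the risk, Theorem A1, is a separate result that we neither use nor reprove.

## Appendix

### *Proofs*

We use two textbook facts (van der Vaart, 1998, Ch. 2). Lévy's continuity theorem says that, if characteristic functions converge pointwise to that of $Y$, then the distributions converge weakly to that of $Y$. Slutsky's lemma says that, if $Y_n\to Y$ in distribution, while $A_n\to0$ and $B_n\to1$ in probability, then $(Y_n-A_n)/B_n\to Y$ in distribution. Both allow $Y$ to be constant.

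*Proof of Lemma 1.* If $N=0$, both estimators vanish. Otherwise $0\leqslant Q_n\leqslant\kappa/N$ by (5), and $0\leqslant T_n\leqslant N\max_jp_j$ because $T_n$ is a sum of $N$ shares. Multiplying these inequalities gives (6). □

*Proof of Theorem 1.* Put $R_n=n^{1/2}\bar W(T_n-\tilde T_n)$. By (4) and (6),

$$
Z_n=\frac{S_n-R_n}{\bar W},\qquad 0\leqslant R_n\leqslant\kappa n^{-1/2}\max_jW_j. \tag{A1}
$$

For $F\in\mathscr F_w(c,\gamma)$ we have $\mu_F\geqslant w(c)$, so $E_F(W_1^3)\leqslant\rho$, where $\rho=\gamma/w(c)^3$. It follows that $\sigma_F^2\leqslant E_F(W_1^2)\leqslant\rho^{2/3}$ and, since $\max_jW_j^3\leqslant\sum_jW_j^3$, that

$$
E_F(\bar W-1)^2\leqslant\rho^{2/3}n^{-1},\qquad E_F(R_n^3)\leqslant\kappa^3\rho\,n^{-1/2}. \tag{A2}
$$

Independence and Taylor's inequality $|e^{ix}-1-ix+x^2/2|\leqslant|x|^3$ give, for real $t$,

$$
E_F(e^{itS_n})=\left(1-\frac{t^2\sigma_F^2}{2n}+r_n\right)^n,\qquad |r_n|\leqslant|t|^3\rho\,n^{-3/2}. \tag{A3}
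$$

Suppose that either assertion of the theorem fails. Then, along a subsequence, there are $G_n\in\mathscr F_w(c,\gamma)$ at which the discrepancy in question stays above a positive constant. Passing to a further subsequence, we may assume that $\sigma_{G_n}\to\sigma\in[0,\infty)$.

Under $G_n$, (A2) shows that $\bar W\to1$ and $R_n\to0$ in probability, and the characteristic function in (A3) tends to $\exp(-t^2\sigma^2/2)$. By (A1), Lévy's theorem and Slutsky's lemma, $Z_n\to\sigma Z$ in distribution. Since $\sigma_{G_n}Z$ has the same limit, the discrepancy tends to zero, a contradiction. □

This completes the proof of the main theorem. The remaining proofs concern the supplementary results.

*Proof of Proposition 1.* Take any sequence or subsequence $G_n\in\mathscr F_w(c,\gamma)$ with $\sigma_n=\sigma_{G_n}\geqslant\delta_n$, so that $\sigma_n^{-3}n^{-1/2}\to0$. By (A2), $\bar W\to1$ and $R_n/\sigma_n\to0$ in probability. By (A3) with $t/\sigma_n$ in place of $t$, the characteristic function of $S_n/\sigma_n$ tends to $\exp(-t^2/2)$. Hence $Z_n/\sigma_n\to Z$ in distribution by (A1). Distribution functions that converge to a continuous distribution function do so uniformly, so $D_n(G_n)\to0$. As the $G_n$ were arbitrary, the result follows. □

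*Proof of Lemma 2.* We may assume that $0<N<n$. Since $\sum_jp_j(I_j-T_n)^2=T_n(1-T_n)\leqslant T_n$, we have $\hat\sigma^2\leqslant nT_n\max_jp_j$. By (5) and (8),

$$
0\leqslant T_nQ_n\leqslant T_n\frac{\kappa_+(1-a)}{N}=\frac{\hat\sigma^2}{nT_n}\leqslant\max_jp_j. \qquad\square
$$

*Proof of Proposition 2.* Relation (A1) still holds, with $1$ in place of $\kappa$ for the plug-in estimator. Since $E_F(W_1^2)\leqslant b^2+L(b)$ for every $b>0$, the variances $\sigma_F^2$ are bounded and $E_F(\bar W-1)^2\to0$ uniformly. For $\varepsilon>0$,

$$
P_F\Bigl(\max_jW_j>\varepsilon n^{1/2}\Bigr)\leqslant nP_F(W_1>\varepsilon n^{1/2})\leqslant\varepsilon^{-2}L(\varepsilon n^{1/2})\to0,
$$

so $R_n\to0$ in probability, uniformly. Finally, $|e^{ix}-1-ix+x^2/2|\leqslant\min(x^2,|x|^3)$, so the remainder in (A3) satisfies

$$
n|r_n|\leqslant|t|^3b^3n^{-1/2}+t^2L(b).
$$

Letting $n\to\infty$ and then $b\to\infty$ shows that $nr_n\to0$ uniformly over $\mathscr F$. The subsequence argument for Theorem 1 now applies unchanged. □
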